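# A Short Convergence Proof for Aerial Target Encirclement with Noisy Range Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yuan, Nguyen, Meng and Xie proposed a scheme in which two guardians locate a moving target with a range-based Kalman filter while encircling it or a protected target. Their main theorem states that the estimation error converges exponentially, in mean square, to a bounded region. It assumes a bounded, persistently exciting encirclement shape, positive definite noise variances and a prescribed range of controller gains. We give a short, self-contained proof under the same hypotheses. One compactness lemma for the Hamiltonian system of the filter replaces the separate excitation, observability and covariance estimates, as well as the stochastic Lyapunov analysis. The resulting error bound holds for every realization of the noise, so no independence or Gaussianity is needed. The two encirclement theorems follow for each phase in which one target is tracked. As in the original proof, the convergence rate of the filter is not explicit.

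*Key words:* Target encirclement, Range measurements, Kalman filter, Persistent excitation, Hamiltonian system.

## 1 Introduction

Two drones that measure only their distances to an intruder cannot locate it from a single pair of readings. They must keep turning the line that joins them, so the quality of the estimate depends on the controller. Liu et al. [1] designed an estimator and a controller for this task. Their main result, Theorem 1 of [1], is the exponential mean-square boundedness of the estimation error. Their Theorems 2 and 3 bound the encirclement errors.

The proof of the main result in [1] has five stages:

1. Persistent excitation (PE) is transferred from the reference shape to the guardians' relative position.
2. An observability Gramian is estimated.
3. Two-sided bounds on the Riccati matrix $G$ are imported from [2].
4. The Lyapunov function $e^\top G^{-1}e$ of [3] is estimated through a second, closed-loop Gramian.
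5. A stochastic stability lemma from [4] is applied.

One cannot simply stop after the third stage. The observation matrix depends on past measurements, and the target's acceleration is not Gaussian. Hence the conditionally Gaussian theory [5], which would identify $G$ with the conditional error covariance, does not apply.

General filtering theory offers other routes. Anderson and Moore [6] obtain exponential stability from uniform detectability and stabilizability, using a covariance bound, invariance under feedback and an extended Lyapunov lemma. Optimization arguments appear in [7] and, recently, for time-invariant plants in [8]. To use a theorem such as that of [6] here, one must still verify its uniform hypotheses for the closed loop. In continuous time, the step from PE to uniform observability is treated in [9, 10].

This paper proves the theorem directly, without using any of these results. Its contributions are the following.

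Firstly, we reduce the analysis to one inequality for a quadratic form that is nondecreasing along the Hamiltonian system of the filter. By compactness, it is enough to check that the form is constant only along the zero solution. No Gramian is estimated.

Secondly, we pair the estimation error with a solution of this system. This gives an error bound for each realization of the noise, from which the main theorem follows by the triangle inequality in $L^2$.

Finally, we deduce the two encirclement theorems for tracking phases that may begin at random times.

The ingredients have classical sources. The Hamiltonian form of the Riccati recursion is standard [11], and the form $z^\top Gz$ is used in [6]. Hamiltonian systems over compact, shift-invariant families of coefficients are the setting of Johnson and Nerurkar's work on the continuous-time regulator problem [12], which is the closest to ours in method. The idea of isolating the leading term of a polynomial trajectory also underlies [9, 10]. What we add is their combination into a single argument for the closed loop of [1].

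Section 2 describes the model and the problem. Section 3 recalls the design of [1] and contains the proofs, and Section 4 concludes. Since the design is unchanged, we refer to [1] for simulations and experiments.

*Notations:* The Euclidean norm is $\|\cdot\|$, and $\|X\|_{L^2}=(\mathbf E\|X\|^2)^{1/2}$. Symmetric matrices are compared as quadratic forms. We write $G^\dagger$ for the pseudoinverse of $G$ and $\mathbf 1_{\mathcal E}$ for the indicator of an event $\mathcal E$. The time argument is sometimes omitted.

## 2 System Model and Problem Formulation

### 2.1 System Model

Guardian $i\in\{1,2\}$ has position and velocity $X_i=(p_i,v_i)\in\mathbb R^6$. Target $j\in\{1,2\}$ has state $\bar X_j=(\bar p_j,\bar v_j)$. Target 1 is protected and shares its state, while Target 2 is hostile. With sampling period $t>0$,

$$
X_i(k+1)=AX_i(k)+Bu_i(k),\qquad \bar X_j(k+1)=A\bar X_j(k)+B\bar u_j(k), \tag{1}
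$$

$$
A=\begin{bmatrix}I&tI\\0&I\end{bmatrix},\qquad B=\begin{bmatrix}\tfrac12t^2I\\ tI\end{bmatrix}.
$$

Both $A$ and the $6\times6$ matrix $[B\ \ AB]$ are invertible. The guardians' initial states are given, and the targets' initial states have finite second moments.

The target accelerations are random, with finite $W_j=\mathbf E\,\bar u_j(k)\bar u_j(k)^\top$. In [1] they are Gaussian mixtures, but only their second moments will matter.

We write $q=p_1-p_2$ for the guardians' relative position. The encirclement shape is

$$
\zeta(k)=r(k)\,[\sin(\rho k\pi),\ \cos(\rho k\pi),\ h(k)]^\top ,
$$

with radius $r(k)$, frequency $\rho$ and vertical profile $h(k)$.

**Assumption 1.** There are constants $\bar r,\hat a_\zeta>0$ and an integer $N\ge1$ such that, for all $k\ge0$,

$$
\|\zeta(k)\|\le\bar r,\qquad \sum_{m=k}^{k+N-1}\zeta(m)\zeta(m)^\top\ge\hat a_\zeta I. \tag{2}
$$

This is the standing assumption on the shape in [1]. The radius may depend on the realization, but the constants in (2) do not. For example, (2) holds if $r(k)$ stays between two positive constants and $\zeta(k)/r(k)$ is a fixed periodic sequence spanning $\mathbb R^3$.

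### 2.2 Problem Formulation

Guardian $i$ measures $s_i=\|p_i-\bar p_2\|^2+\eta_i$, where $\eta_i$ is noise. Put $\bar\eta=\frac12(\eta_2-\eta_1)$ and $\Gamma=\mathbf E\,\bar\eta(k)^2$. The next assumption is implied by Assumption 2 of [1].

**Assumption 2.** $W_2>0$ and $0<\Gamma<\infty$.

Given an estimate $\hat X=(\hat p,\hat v)$ of $\bar X_2$, define the estimation error and the anti-synchronization (AS) encirclement errors by

$$
e=\bar X_2-\hat X,\qquad \bar e_j=p_1+p_2-2\bar p_j .
$$

Thus $\bar e_j=0$ when Target $j$ is midway between the guardians.

**Problem 1.** For the design below, show that $e$ converges exponentially in mean square to a bounded region. Show the same for $\bar e_j$ while Target $j$ is being tracked.

## 3 Estimator and Controller Design

### 3.1 Range-based State Estimation

Subtracting the two measurements gives the scalar observation

$$
Y=\tfrac12\big(s_2-s_1+\|p_1\|^2-\|p_2\|^2\big)=C\bar X_2+\bar\eta,\qquad C(k)=[\,q(k)^\top\ \ 0\,].
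$$

With $Q=BW_2B^\top$, the estimator of [1] is the Kalman filter

$$
\begin{aligned}
\hat X(k)&=A\hat X(k-1)+K(k)\big[Y(k)-C(k)A\hat X(k-1)\big],\\
G^-(k)&=AG(k-1)A^\top+Q,\\
K(k)&=G^-(k)C(k)^\top\big[C(k)G^-(k)C(k)^\top+\Gamma\big]^{-1},\\
G(k)&=\big(I-K(k)C(k)\big)G^-(k).
\end{aligned} \tag{3}
$$

The last line is the standard update, which [1] uses in its proof without displaying it.

The matrix $G(0)\ge0$ is deterministic. The initial error $e(0)$ has a finite second moment and lies in the range of $G(0)$. The range condition is automatic if $G(0)>0$, and it holds almost surely if $G(0)=\mathbf E\,e(0)e(0)^\top$.

From (3) we have $G=G^--G^-C^\top CG^-/(CG^-C^\top+\Gamma)$. Hence $G$ is symmetric, and

$$
0\le G(k)\le G^-(k),\qquad K(k)=\Gamma^{-1}G(k)C(k)^\top. \tag{4}
$$

By (1) and (3), the error satisfies

$$
e(k)=\big(I-K(k)C(k)\big)\big(Ae(k-1)+B\bar u_2(k-1)\big)-K(k)\bar\eta(k). \tag{5}
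$$

### 3.2 Anti-Synchronization Based Control

At each step the guardians track one target, with reference state

$$
(\tilde p,\tilde v)=(\bar p_1,\bar v_1)\ \text{ for Target 1},\qquad (\tilde p,\tilde v)=(\hat p,\hat v)\ \text{ for Target 2}.
$$

In [1], the target and the radius are selected by comparing $\|\bar p_1-\hat p\|$ with fixed thresholds. We allow any selection rule for which Assumption 1 holds.

Fix $\beta>1$, $\alpha\in(-\beta^{-1},0)$ and $U>0$. All three control laws of [1] have the form

$$
u_i=\frac{2}{t^2}\Big[(\alpha-1)g\,(p_i-\tilde p)+(-1)^i\big(\zeta(k+1)-\alpha\zeta(k)\big)\Big]+\frac2t(\tilde v-v_i), \tag{6}
$$

where

$$
g=\frac1\beta\left(1+\frac{U(\beta-1)}{\max\{U,\ \frac12(\|p_1-\tilde p\|+\|p_2-\tilde p\|)\}}\right)\in(\beta^{-1},1].
$$

Put $a(k)=1+(\alpha-1)g(k)$. Then $\alpha\le a(k)\le1-\beta^{-1}$, so

$$
|a(k)|\le\mu:=\max\{\beta^{-1},1-\beta^{-1}\}<1. \tag{7}
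$$

Substituting (6) into (1) gives

$$
p_i(k+1)=a\,p_i+(1-a)\tilde p+t\tilde v+(-1)^i\big(\zeta(k+1)-\alpha\zeta(k)\big). \tag{8}
$$

The reference state cancels in $p_1-p_2$. Whichever target is tracked, we therefore have

$$
q(k+1)=a(k)q(k)-2\big(\zeta(k+1)-\alpha\zeta(k)\big),\qquad \|q(k)\|\le\bar q, \tag{9}
$$

where $\bar q=\max\{\|q(0)\|,\,4\bar r/(1-\mu)\}$. The bound follows by induction from $\|q(k+1)\|\le\mu\|q(k)\|+4\bar r$.

### 3.3 Convergence Analysis

The Hamiltonian system of the filter is the following linear recursion for $(x,z)\in\mathbb R^6\times\mathbb R^6$:

$$
\begin{aligned}
y(m)&=A^{-\top}z(m-1),\\
x(m)&=Ax(m-1)+Qy(m),\\
z(m)&=y(m)+\Gamma^{-1}C(m)^\top C(m)x(m).
\end{aligned} \tag{10}
$$

Let $V(m)=x(m)^\top z(m)$. Multiply the third line by $x(m)^\top$, and expand $x(m)^\top y(m)$ using the first two lines. This gives

$$
V(m)-V(m-1)=y(m)^\top Qy(m)+\Gamma^{-1}\big(C(m)x(m)\big)^2\ \ge0. \tag{11}
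$$

**Lemma 1.** *Under Assumptions 1 and 2 and the controller (6), there are a deterministic integer $M\ge1$ and a deterministic constant $c>1$ with the following property. For every realization, every solution of (10) and every $m\ge M$,*

$$
\|x(m)\|^2+\|z(m)\|^2\le c\,\big[V(m)-V(m-M)\big]. \tag{12}
$$

**Proof.** Let $\mathcal S$ be the set of all sequences $(q(m),\zeta(m),a(m))_{m\ge0}$ that satisfy (2), (7) and (9) with the given constants. These conditions bound every coordinate, and each is a closed condition on finitely many coordinates. Hence $\mathcal S$ is compact in the product topology.

We first show that, for any sequence in $\mathcal S$, a solution of (10) with constant $V$ is zero. By (11) and $W_2>0$, such a solution has

$$
B^\top y(m)=0,\qquad C(m)x(m)=0\qquad\text{for all } m\ge1.
$$

Then (10) gives $z(m)=y(m)$ and $x(m)=A^mx(0)$. In particular $y(1)=z(1)=A^\top y(2)$, so $[B\ \ AB]^\top y(2)=0$. Thus $y(2)=0$, and $z(0)=(A^\top)^2y(2)=0$.

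Write $x(0)=(x_p,x_v)$, so that $q(m)^\top(x_p+mt\,x_v)=0$ for all $m\ge1$. Let $d=x_v$ if $x_v\neq0$, and $d=x_p$ otherwise. Since $q$ is bounded, $d^\top q(m)\to0$ in both cases. By (7) and (9),

$$
d^\top\zeta(m+1)-\alpha\,d^\top\zeta(m)\to0 .
$$

The finite number $L=\limsup_m|d^\top\zeta(m)|$ therefore satisfies $L\le|\alpha|L$, so $L=0$. Now (2) forces $d=0$, which means $x(0)=0$.

Next, let $\mathcal P$ be the product of $\mathcal S$ with the unit sphere of initial values $(x(0),z(0))$. For each $M$, the quantities $x(M)$, $z(M)$ and $V(M)$ are continuous on the compact set $\mathcal P$. The open sets $\{V(M)>V(0)\}$ increase with $M$ by (11), and we have just shown that they cover $\mathcal P$. So one of them equals $\mathcal P$. For this $M$, the ratio

$$
\frac{\|x(M)\|^2+\|z(M)\|^2}{V(M)-V(0)}
$$

is continuous on $\mathcal P$, hence bounded by some $c>1$. By homogeneity, (12) holds at $m=M$ for all initial values and all sequences in $\mathcal S$. For general $m$, apply this to the realization shifted by $m-M$ steps, which also belongs to $\mathcal S$. $\square$

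We measure the initial error and the noise by the nonnegative numbers $n(m)$ defined by

$$
n(0)^2=e(0)^\top G(0)^\dagger e(0),\qquad 
n(m)^2=\bar u_2(m-1)^\top W_2^{-1}\bar u_2(m-1)+\Gamma^{-1}\bar\eta(m)^2\quad(m\ge1).
$$

Note that $\mathbf E\,n(m)^2=3+1=4$ for $m\ge1$.

**Theorem 1.** *Under Assumptions 1 and 2, the estimator (3) and the controller (6), there are deterministic constants $\kappa>0$ and $\lambda\in(0,1)$ such that, for every realization and every $k\ge0$,*

$$
\|e(k)\|\le\kappa\sum_{m=0}^k\lambda^{k-m}n(m). \tag{13}
$$

*Consequently, the mean-square estimation error converges exponentially to a region bounded by $\hat\varepsilon=4\kappa^2/(1-\lambda)^2$, in the sense that*

$$
\|e(k)\|_{L^2}\le\kappa\lambda^k\|n(0)\|_{L^2}+\sqrt{\hat\varepsilon}. \tag{14}
$$

**Proof.** Take $M$ and $c$ from Lemma 1. Since $G(m)\le AG(m-1)A^\top+Q$, we can enlarge $c$, independently of the realization, so that $G(m)\le cI$ for all $m<M$. Define $\lambda\in(0,1)$ by $\lambda^{2M}=1-1/c$.

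*Step 1: a solution of (10).* Fix a realization and a time $k$. Starting from $z(k)=e(k)$, define for $m=k,\dots,1$

$$
y(m)=\big(I-K(m)C(m)\big)^\top z(m),\qquad z(m-1)=A^\top y(m).
$$

Put $x(m)=G(m)z(m)$ for $0\le m\le k$. The transpose of the last line of (3) gives

$$
x(m)=G^-(m)y(m)=Ax(m-1)+Qy(m),
$$

and (4) gives $K(m)^\top z(m)=\Gamma^{-1}C(m)x(m)$. So $(x,z)$ solves (10) up to time $k$, and $V(m)=z(m)^\top G(m)z(m)\ge0$.

*Step 2: backward decay of $V$.* If $k\ge M$, then (12) gives

$$
\|x(k)\|^2\le cV(k)\le c\,\|x(k)\|\,\|e(k)\|.
$$

Hence $\|x(k)\|\le c\|e(k)\|$ and $V(k)\le c\|e(k)\|^2$. If $k<M$, the last inequality holds by the choice of $c$.

Since $V\le\|x\|^2+\|z\|^2$, inequality (12) also gives $V(m-M)\le\lambda^{2M}V(m)$ for $M\le m\le k$. Iterating this and using that $V$ is nondecreasing, we obtain

$$
\sqrt{V(m)}\le\lambda^{k-m-M}\sqrt{V(k)}\le\kappa\lambda^{k-m}\|e(k)\|,\qquad 0\le m\le k, \tag{15}
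$$

where $\kappa=\sqrt c\,\lambda^{-M}$.

*Step 3: pairing with the error.* Multiply (5) at time $m$ by $z(m)^\top$. By the Cauchy–Schwarz inequality and (11),

$$
\begin{aligned}
z(m)^\top e(m)-z(m-1)^\top e(m-1)
&=y(m)^\top B\bar u_2(m-1)-\Gamma^{-1}C(m)x(m)\,\bar\eta(m)\\
&\le\sqrt{V(m)-V(m-1)}\;n(m)\\
&\le\sqrt{V(m)}\;n(m).
\end{aligned}
$$

Likewise $z(0)^\top e(0)\le\sqrt{V(0)}\,n(0)$, because $e(0)$ lies in the range of $G(0)$. Summing and using (15),

$$
\|e(k)\|^2=z(k)^\top e(k)\le\sum_{m=0}^k\sqrt{V(m)}\,n(m)\le\kappa\,\|e(k)\|\sum_{m=0}^k\lambda^{k-m}n(m).
$$

This proves (13). The triangle inequality in $L^2$, with $\|n(m)\|_{L^2}=2$ for $m\ge1$, gives (14). $\square$

**Remark 1.** Expectations are taken only in the last line, when all coefficients are deterministic. The dependence of $C$, $K$, $G$ and the switching on the noise therefore needs no attention.

**Remark 2.** The intermediate properties used in [1] can be recovered from this argument. Step 1 works for any terminal vector $z(k)$, so (12) gives $c^{-1}I\le G(k)\le cI$ for $k\ge M$. The proof of Lemma 1 also applies to the sums $\sum_{m=1}^M(C(m)A^mx)^2$ with $\|x\|=1$, and bounds them below by a positive constant for some $M$. This is uniform observability, and the case $x=(x_p,0)$ is PE of $q$.

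We turn to encirclement. Let $\mathcal E$ be an event and let $\tau\in\{0,\dots,k\}$ be a possibly random time. We say that *Target $j$ is tracked from $\tau$ to $k$ on $\mathcal E$* if, on $\mathcal E$, the controller tracks it at each of the steps $\tau,\dots,k-1$.

**Theorem 2.** *Under the controller (6), if Target 1 is tracked from $\tau$ to $k$ on $\mathcal E$, then*

$$
\|\mathbf 1_{\mathcal E}\,\bar e_1(k)\|_{L^2}\le\|\mathbf 1_{\mathcal E}\,\mu^{k-\tau}\bar e_1(\tau)\|_{L^2}+\sqrt{\varepsilon_1},
\qquad \sqrt{\varepsilon_1}=\frac{t^2\sqrt{\operatorname{tr}W_1}}{1-\mu}.
$$

**Proof.** Add the two equations (8) and subtract $2\bar p_1(k+1)$. At every step $m$ at which Target 1 is tracked, this gives

$$
\bar e_1(m+1)=a(m)\bar e_1(m)+w_1(m),\qquad w_1=-t^2\bar u_1 .
$$

Iterate from $\tau$ to $k$, use (7), and add the nonnegative terms with $m<\tau$. On $\mathcal E$ we obtain

$$
\|\bar e_1(k)\|\le\mu^{k-\tau}\|\bar e_1(\tau)\|+\sum_{m=0}^{k-1}\mu^{k-1-m}\|w_1(m)\| . \tag{16}
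$$

The sum has $L^2$ norm at most $(1-\mu)^{-1}\sup_m\|w_1(m)\|_{L^2}=\sqrt{\varepsilon_1}$. $\square$

**Theorem 3.** *Under the hypotheses of Theorem 1, if Target 2 is tracked from $\tau$ to $k$ on $\mathcal E$, then*

$$
\|\mathbf 1_{\mathcal E}\,\bar e_2(k)\|_{L^2}\le\|\mathbf 1_{\mathcal E}\,\mu^{k-\tau}\bar e_2(\tau)\|_{L^2}+\sqrt{\varepsilon_2},
$$

*where*

$$
\sqrt{\varepsilon_2}=\frac{(4+2t)\big(\kappa\|n(0)\|_{L^2}+\sqrt{\hat\varepsilon}\big)+t^2\sqrt{\operatorname{tr}W_2}}{1-\mu}.
$$

**Proof.** Write $e=(e_p,e_v)$, and define at every step

$$
w_2=-2(1-a)e_p-2te_v-t^2\bar u_2 .
$$

When Target 2 is tracked at step $m$, equation (8) gives $\bar e_2(m+1)=a(m)\bar e_2(m)+w_2(m)$. So (16) holds with index 2 in place of 1. Since $\|w_2\|\le(4+2t)\|e\|+t^2\|\bar u_2\|$, inequality (14) gives $\sup_m\|w_2(m)\|_{L^2}\le(1-\mu)\sqrt{\varepsilon_2}$. The claim follows as in Theorem 2. $\square$

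**Remark 3.** The case $\tau=0$ is the one estimated in the proofs of Theorems 2 and 3 of [1]. As there, the bounds contain a decaying multiple of the error at the start of the phase. Our values of $\varepsilon_1$ and $\varepsilon_2$ differ from those in [1] and are not optimized. We use no independence, and we keep the velocity term $-2te_v$, which is absent from the error equation printed there.

## 4 Conclusions

For a bounded, persistently exciting shape, positive definite noise variances and the controller gains of [1], the convergence of the estimator follows from the identity (11) and one compactness argument. The same inequality (12) supplies both the bound on the Riccati matrix and the exponential decay. The resulting estimate holds for each realization of the noise, and it yields the encirclement bounds on every tracking phase. The constants $M$ and $c$ are shown to exist but are not computed, as is also the case for the observability constant in [1].

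## References

[1] F. Liu, S. Yuan, T.-M. Nguyen, W. Meng and L. Xie. Aerial target encirclement and interception with noisy range observations. arXiv:2508.08046, 2025.

[2] M. Haring and T. A. Johansen. On the stability bounds of Kalman filters for linear deterministic discrete-time systems. *IEEE Transactions on Automatic Control*, 65(10):4434–4439, 2020.

[3] J. Deyst and C. Price. Conditions for asymptotic stability of the discrete minimum-variance linear estimator. *IEEE Transactions on Automatic Control*, 13(6):702–705, 1968.

[4] K. Reif, S. Günther, E. Yaz and R. Unbehauen. Stochastic stability of the discrete-time extended Kalman filter. *IEEE Transactions on Automatic Control*, 44(4):714–728, 1999.

[5] H.-F. Chen, P. R. Kumar and J. H. van Schuppen. On Kalman filtering for conditionally Gaussian systems with random matrices. *Systems & Control Letters*, 13:397–404, 1989.

[6] B. D. O. Anderson and J. B. Moore. Detectability and stabilizability of time-varying discrete-time linear systems. *SIAM Journal on Control and Optimization*, 19(1):20–32, 1981.

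[7] W. W. Hager and L. L. Horowitz. Convergence and stability properties of the discrete Riccati operator equation and the associated optimal control and filtering problems. *SIAM Journal on Control and Optimization*, 14(2):295–312, 1976.

[8] J. B. Rawlings, T. Quah and M. A. Müller. On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective. arXiv:2609.18925, 2026.

[9] T. Hamel and C. Samson. Position estimation from direction or range measurements. *Automatica*, 82:137–144, 2017. Correction: arXiv:2009.06278.

[10] S. Berkane. Uniform observability criteria for linear time-varying systems. arXiv:2610.34581, 2026.

[11] D. R. Vaughan. A nonrecursive algebraic solution for the discrete Riccati equation. *IEEE Transactions on Automatic Control*, 15(5):597–599, 1970.

[12] R. Johnson and M. Nerurkar. Controllability, stabilization, and the regulator problem for random differential systems. *Memoirs of the American Mathematical Society*, 136(646), 1998.
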